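# The Number of Supply Vectors in Lotteries for Random Assignment with Submodular Constraints

Claude

*Autonomous unpublished manuscript*

In the random assignment model of Fujishige, Sano, and Zhan, the vector of goods to be supplied may be any integral base of a polymatroid. A lottery therefore draws a supply vector as well as an assignment. We ask how many different supply vectors it has to use. The known bounds either grow with the number of agents or are exponential in the number $m$ of types of goods. We show the following.

1. Every expected allocation can be realized with at most $\lfloor m^2/4\rfloor+1$ supply vectors, whatever the number of agents and their demands. This bound is best possible. A small change to the usual polynomial-time decomposition achieves it.
2. For $m\ge4$, every ordinally efficient expected allocation can be realized with at most $\lfloor m^2/4\rfloor$ supply vectors. Some probabilistic serial solutions need exactly this many.
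3. The bound in (1) remains valid when the agents are constrained by a linear polymatroid. For an arbitrary integral polymatroid on the agents, $m^{O(\log m)}$ supply vectors suffice.

**Key Words and Phrases:** Random assignment, probabilistic serial mechanism, polymatroids, Carathéodory's theorem, Grassmannian

## 1 INTRODUCTION

Fujishige, Sano, and Zhan [10] extended the probabilistic serial (PS) mechanism of Bogomolnaia and Moulin [2] to markets whose available vectors of goods are the integral bases of a polymatroid. Their mechanism computes an ordinally efficient expected allocation and then writes it as a lottery over feasible allocations.

Unlike in the classical model, this lottery also decides what is supplied. Each supply vector that has positive probability is a plan the organizer must be ready to carry out, such as a list of courses to open with their numbers of seats. It is natural to ask how few plans will do.

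Let there be $n$ agents and $m$ types of goods. By Carathéodory's theorem, the expected supply is a mixture of at most $m$ supply vectors. However, such a mixture may be incompatible with the probabilities promised to the agents. The construction in [10, Section 7] respects these probabilities and uses $O(nm)$ supply vectors. Its rounded version also uses at most $\binom{m}{\lfloor m/2\rfloor}$. We determine the worst case exactly.

1. For arbitrary expected allocations the answer is $\lfloor m^2/4\rfloor+1$ (Theorems 5.4 and 6.2).
2. For ordinally efficient expected allocations, and already for PS solutions, the answer is $\lfloor m^2/4\rfloor$ when $m\ge4$ (Theorems 6.1 and 6.2).

We also treat the model with a second polymatroid on the agents, mentioned in [10, footnote 4]. The first bound persists if that polymatroid is linear (Theorem 5.4). A quasi-polynomial bound independent of $n$ holds for every integral polymatroid (Theorem 7.2).

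The algorithm peels off allocations in the usual way, but keeps the same supply vector for as long as it can. We show that the successive supply vectors index algebraically independent minors of one matrix. The dimension of a Grassmannian then bounds their number.

Section 2 gives two examples, Section 3 collects preliminaries, and Section 4 states the problem precisely. Section 5 presents and analyzes the algorithm. Section 6 treats ordinal efficiency and lower bounds, and Section 7 treats general polymatroids on the agents. Section 8 concludes.

## 2 MOTIVATION AND EXAMPLES

*Example 2.1.* Suppose that $n$ agents compete for a single good and each is to receive it with probability $1/n$. The lottery needs $n$ allocations but only one supply vector. Thus the number of allocations cannot be bounded in terms of $m$.

*Example 2.2.* Let the types of goods be $a_1,a_2,c_1,c_2$. The organizer supplies three units of the types $a_1,a_2$, at most two of each, and one unit of either $c_1$ or $c_2$. There are four agents $(j,k)$, $j,k\in\{1,2\}$, each demanding one unit. Agent $(j,k)$ ranks $a_j$ first and $c_k$ second. The PS solution is

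$$
\begin{array}{c|cccc}
 & a_1&a_2&c_1&c_2\\ \hline
(1,1)&3/4&0&1/4&0\\
(1,2)&3/4&0&0&1/4\\
(2,1)&0&3/4&1/4&0\\
(2,2)&0&3/4&0&1/4
\end{array}
$$

The expected supply is the average of $(1,2,1,0)$ and $(2,1,0,1)$. But agent $(1,2)$ can receive $c_2$ only under the supply vector $(1,2,0,1)$, and similarly for the other agents. Every lottery realizing this matrix therefore uses four supply vectors.

## 3 DEFINITIONS AND PRELIMINARIES

We write $\chi_X$ for the characteristic vector of a set $X$, and $x(X)=\sum_{e\in X}x(e)$. Floors and ceilings are taken entrywise.

For a submodular function $g:2^E\to\mathbb Z$ with $g(\emptyset)=0$, the set

$$\mathrm B(g)=\{x\in\mathbb R^E\mid x(X)\le g(X)\ (\forall X\subseteq E),\ x(E)=g(E)\}$$

is called an *integral base polytope*. A set $X$ is *tight* for $x\in \mathrm B(g)$ if $x(X)=g(X)$. If $g$ is also monotone, $(E,g)$ is an *integral polymatroid*.

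A polymatroid $(N,\sigma)$ is *linear* if there are subspaces $V_i$ $(i\in N)$ of a vector space over some field such that $\sigma(Y)=\dim\sum_{i\in Y}V_i$ for all $Y\subseteq N$.

The following facts are standard (see [7, 9]).

**LEMMA 3.1.**

(a) *Every nonempty face of an integral base polytope is an integral base polytope, and so is every nonempty intersection of such a polytope with a box having integral corners. An integral base polytope inside an integral unit cube is a translate of the base polytope of a matroid.*

(b) *Summing coordinates over the blocks of a partition maps an integral base polytope onto an integral base polytope. Every integral point of the image is the image of an integral point.*

(c) *The intersection of two integral base polytopes has integral vertices.*

We also use two published theorems. The second is needed only in Section 7, and holds for arbitrary matroids.

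**THEOREM 3.2** (Rado [14]). *Let $(N,\sigma)$ be linear with subspaces $V_i$, and let $y\in\mathbb Z_{\ge0}^N$. One can choose $y(i)$ vectors from each $V_i$ so that all the chosen vectors are linearly independent if and only if $y(Y)\le\sigma(Y)$ for all $Y\subseteq N$.*

**THEOREM 3.3** (Gurjar and Thierauf [12]). *For every set $F$ of size $f\ge2$ there is a family $\mathcal W$ of $f^{O(\log f)}$ functions $w:F\to\mathbb Z_{\ge0}$, with values at most $f^{O(\log f)}$, that has the following property. For any two matroids on $F$ with a common base, some $w\in\mathcal W$ has a unique minimum-weight common base.*

## 4 DESCRIPTION OF THE PROBLEM

### 4.1 Model description

Let $N$ be the set of agents and $E$ the set of types of goods, with $m=|E|$. Let $(E,\rho)$ and $(N,\sigma)$ be integral polymatroids with $\sigma(N)\ge\rho(E)$. For an $N\times E$ matrix $P$, let $x_P\in\mathbb R^E$ be its vector of column sums.

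An *expected allocation* is a nonnegative matrix $P$ with $x_P\in\mathrm B(\rho)$ and

$$\sum_{i\in Y}\sum_{e\in E}P(i,e)\le\sigma(Y)\qquad(\forall Y\subseteq N).\tag{1}$$

An integral expected allocation $Q$ is an *allocation*, and $x_Q$ is its *supply vector*. A lottery over allocations *realizes* $P$ if its expectation is $P$. Let $\kappa(P)$ be the least number of distinct supply vectors having positive probability in a lottery that realizes $P$.

In the *standard model*, which is the model of [10], we have $\sigma(Y)=d(Y)$ for positive integral demands $d(i)$. This polymatroid is linear, as is seen by taking independent subspaces of dimensions $d(i)$.

In the standard model each agent strictly ranks $E$. An expected allocation $P$ is *ordinally efficient* if no other expected allocation gives every agent, for every $k$, at least as much of her $k$ best goods in total.

The *PS solution* is obtained by letting each agent $i$ consume her best unsaturated good at rate $d(i)$. A good is saturated once it belongs to a set $X$ of which $\rho(X)$ units have been consumed. The PS solution is ordinally efficient [10, Theorem 5.1].

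### 4.2 Rounded allocations

Fix an expected allocation $P$. As suggested at the end of [10, Section 7], we use only allocations that round both $P$ and $x_P$. Define

$$
\begin{aligned}
\mathcal Q^+&=\Big\{Q\ \Big|\ \lfloor P\rfloor\le Q\le\lceil P\rceil,\ \ x_Q(E)=\rho(E),\ \ Q\text{ satisfies (1)}\Big\},\\
\mathcal B&=\{x\in\mathrm B(\rho)\mid\lfloor x_P\rfloor\le x\le\lceil x_P\rceil\},\\
\mathcal Q&=\{Q\in\mathcal Q^+\mid x_Q\in\mathcal B\}.
\end{aligned}
$$

The set $\mathcal Q^+$ is the intersection of a box with the base polytope of the function

$$Z\mapsto\min\{\rho(E),\ \sigma(\text{agents occurring in }Z)\}\qquad(Z\subseteq N\times E).$$

Likewise, the nonnegative matrices with column sums in $\mathcal B$ form an integral base polytope. By Lemma 3.1, $\mathcal Q$ is an integral polytope containing $P$. Since it lies in a unit cube, its integral points are exactly its vertices.

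Put

$$F=\{e\in E\mid x_P(e)\notin\mathbb Z\},\qquad f=|F|,\qquad r=\rho(E)-\lfloor x_P\rfloor(E).$$

If $F=\emptyset$, all vertices of $\mathcal Q$ have the same supply vector and $\kappa(P)=1$. In the arguments below we assume $F\ne\emptyset$, so that $0<r<f$.

Every vertex of $\mathcal Q$ has a supply vector of the form

$$b_X=\lfloor x_P\rfloor+\chi_X\qquad(X\subseteq F,\ |X|=r).$$

Call $X$ *admissible* if $b_X\in\mathcal B$. For a face $\mathcal G$ of $\mathcal Q$, let $\mathcal X(\mathcal G)$ be the family of those $X$ for which some vertex of $\mathcal G$ has supply vector $b_X$.

Let $S\subseteq N\times E$ be the set of nonintegral entries of $P$. By Lemma 3.1(a), the vertices of $\mathcal Q^+$ are the matrices $\lfloor P\rfloor+\chi_Z$, where $Z$ ranges over the bases of a matroid $M$ on $S$. Put $u=\lfloor x_P\rfloor-x_{\lfloor P\rfloor}\ge0$. Then $M$ has rank $h=u(E)+r>0$, and we have the following.

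> (∗) For admissible $X$, the vertices of $\mathcal Q$ with supply vector $b_X$ are exactly the matrices $\lfloor P\rfloor+\chi_Z$ in which $Z$ is a base of $M$ having $u(e)+\chi_X(e)$ elements in column $e$ for every $e\in E$.

### 4.3 Brief historical remarks

Budish et al. [3] studied which constraints a lottery can respect. Other work chooses the lottery to improve ex-post fairness [1] or the worst-case number of assigned agents [4]. Dufossé and Uçar [5] showed that minimizing the number of terms in a Birkhoff–von Neumann decomposition is NP-hard. We know of no earlier study of the number of supply vectors.

Our tools have the following origins. Encoding matchings by determinants with indeterminate entries goes back to Edmonds [6]. Degenerations of points of the Grassmannian are the subject of Speyer and Sturmfels [15], and Fink and Rincón [8] relate them to weighted matchings. Kratsch and Wahlström [13] used linear representations to obtain bounds for cuts that depend only on the number of terminals.

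## 5 DESIGNING A LOTTERY WITH FEW SUPPLY VECTORS

The following procedure is the Carathéodory decomposition of [10, Algorithm 2], applied to $\mathcal Q$. The only new feature is the preference expressed in Step 1.

---

**Algorithm 1: Decomposition with Few Supply Vectors**

**Input:** An expected allocation $P$.

**Output:** A lottery over vertices of $\mathcal Q$ that realizes $P$.

**Step 0:** Put $R\leftarrow P$ and $\alpha\leftarrow1$. Leave $X$ undefined.

**Step 1:** Let $\mathcal G$ be the minimal face of $\mathcal Q$ containing $R$. If $X$ is defined and belongs to $\mathcal X(\mathcal G)$, keep it. Otherwise start a new *phase* by choosing any $X\in\mathcal X(\mathcal G)$. Let $Q$ be a vertex of $\mathcal G$ with supply vector $b_X$.

**Step 2:** If $R=Q$, give $Q$ probability $\alpha$ and stop. Otherwise compute

$$\beta=\max\{\gamma\mid R+\gamma(R-Q)\in\mathcal G\}.$$

**Step 3:** Give $Q$ probability $\alpha\beta/(1+\beta)$. Put $R\leftarrow R+\beta(R-Q)$ and $\alpha\leftarrow\alpha/(1+\beta)$. Go to Step 1.

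---

Since $R$ lies in the relative interior of $\mathcal G$, we have $\beta>0$, and the next face is a proper face of $\mathcal G$. Hence there are at most $|N||E|+1$ iterations. Throughout, $P$ equals $\alpha R$ plus the weighted sum of the allocations already chosen, so the output realizes $P$.

In the standard model, an iteration consists of the operations of [10, Algorithm 2] and one more feasibility test for an independent flow with a prescribed integral boundary. The algorithm therefore needs polynomially many arithmetic operations and evaluations of $\rho$.

Suppose there are $L$ phases. Let $\mathcal G_t$ and $X_t$ be the face and the set at the start of phase $t$. Then

$$\mathcal G_1\supseteq\cdots\supseteq\mathcal G_L,\qquad X_t\in\mathcal X(\mathcal G_t)\ \ (t\le L),\qquad X_t\notin\mathcal X(\mathcal G_{t+1})\ \ (t<L).\tag{2}$$

The lottery uses exactly $L$ supply vectors, so it remains to bound $L$.

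### 5.1 Lemmas

Assume in this section that $(N,\sigma)$ is linear.

**LEMMA 5.1.** *There are a field $\mathbb K$ and vectors $v_s\in\mathbb K^h$ $(s\in S)$ that represent $M$.*

(Proof) A *generic vector* of $V_i$ is a combination of a basis of $V_i$ whose coefficients are new indeterminates. For each agent $i$ take $\sum_e\lfloor P(i,e)\rfloor$ generic vectors of $V_i$. By Theorem 3.2, all these vectors together are independent. Let $W$ be their span.

For each $s=(i,e)\in S$ take one further generic vector of $V_i$. By Theorem 3.2 again, an $h$-element set $Z\subseteq S$ is a base of $M$ if and only if its vectors are independent modulo $W$. Now map the quotient by $W$ into an $h$-dimensional space by a matrix of new indeterminates. This preserves the independence or dependence of every set of $h$ vectors. □

Let $J$ be a set of *slots*, disjoint from $F$, containing $u(e)$ slots of type $e$ for each $e\in E$. Regard each $e\in F$ as one additional slot of type $e$. For a slot $j$ of type $e$ define

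$$C_j=\sum_{s\in S\text{ in column }e}z_{sj}\,v_s,$$

where the $z_{sj}$ are indeterminates over $\mathbb K$. For every $r$-element set $X\subseteq F$ put

$$\Delta_X=\det(C_j\mid j\in J\cup X)\in\mathbb K[z],$$

using a fixed order of the slots. By multilinearity,

$$\Delta_X=\sum_\phi\det(v_{\phi(j)}\mid j\in J\cup X)\prod_{j\in J\cup X}z_{\phi(j)j}.\tag{3}$$

Here $\phi$ ranges over the maps that send each slot to an element of $S$ in the column of that slot's type.

Different maps give different monomials. A term is nonzero exactly when $\phi$ is injective and its image $Z$ is a base of $M$. We say that this term *belongs to* the matrix $\lfloor P\rfloor+\chi_Z$. By (∗), for admissible $X$ these matrices are exactly the vertices of $\mathcal Q$ with supply vector $b_X$.

For admissible $X$ and a face $\mathcal G$ of $\mathcal Q$, let $\Delta_X^{\mathcal G}$ be the sum of the terms of (3) that belong to vertices of $\mathcal G$. Then

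$$\Delta_X^{\mathcal Q}=\Delta_X,\qquad\qquad \Delta_X^{\mathcal G}\ne0\iff X\in\mathcal X(\mathcal G).\tag{4}$$

**LEMMA 5.2.** *The polynomials $\Delta_{X_1},\dots,\Delta_{X_L}$ are algebraically independent over $\mathbb K$.*

(Proof) We first show the following.

> (†) If $\mathcal G'$ is a nonempty face of $\mathcal G$, then every polynomial relation over $\mathbb K$ among the $\Delta_X^{\mathcal G}$, with $X$ admissible, also holds among the $\Delta_X^{\mathcal G'}$.

There is $w\in\mathbb Z^S$ such that $w(Z)\ge0$ for every vertex $\lfloor P\rfloor+\chi_Z$ of $\mathcal G$, with equality exactly on $\mathcal G'$. Indeed, take an integral inequality that exposes $\mathcal G'$. Its right-hand side can be made zero because $|Z|=h>0$ for all vertices.

Substitute $\tau^{w(s)}z_{sj}$ for $z_{sj}$, where $\tau$ is a new indeterminate. Each $\Delta_X^{\mathcal G}$ becomes a polynomial in $\tau$ with constant term $\Delta_X^{\mathcal G'}$. Substituting in the given relation and putting $\tau=0$ proves (†).

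Suppose now that a nonzero $\Phi_1\in\mathbb K[\xi_1,\dots,\xi_L]$ vanishes at $(\Delta_{X_1},\dots,\Delta_{X_L})$. By (†) it also vanishes at $(\Delta_{X_1}^{\mathcal G_1},\dots,\Delta_{X_L}^{\mathcal G_1})$.

Assume inductively that $t<L$ and that a nonzero $\Phi_t\in\mathbb K[\xi_t,\dots,\xi_L]$ vanishes at $(\Delta_{X_t}^{\mathcal G_t},\dots,\Delta_{X_L}^{\mathcal G_t})$. Write $\Phi_t=\xi_t^a\Psi$, where $\xi_t$ does not divide $\Psi$. By (2) and (4), $\Delta_{X_t}^{\mathcal G_t}\ne0$, so $\Psi$ vanishes at the same point.

Apply (†) to the face $\mathcal G_{t+1}$ of $\mathcal G_t$. Since $\Delta_{X_t}^{\mathcal G_{t+1}}=0$, the nonzero polynomial $\Phi_{t+1}=\Psi(0,\xi_{t+1},\dots,\xi_L)$ vanishes at $(\Delta_{X_{t+1}}^{\mathcal G_{t+1}},\dots,\Delta_{X_L}^{\mathcal G_{t+1}})$.

We end with a nonzero $\Phi_L\in\mathbb K[\xi_L]$ that vanishes at $\Delta_{X_L}^{\mathcal G_L}$. This is impossible, because $\Delta_{X_L}^{\mathcal G_L}$ is a nonzero homogeneous polynomial of degree $h>0$. □

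For $q=1$, the next lemma is the usual dimension count for the cone over the Grassmannian of $r$-planes in $f$-space.

**LEMMA 5.3.** *Let $T_1,\dots,T_q$ be a partition of $F$, and let $r_1,\dots,r_q$ be integers with $0<r_k<|T_k|$. Let $\mathcal X$ be a nonempty family of $r$-element subsets of $F$ such that $|X\cap T_k|=r_k$ for all $X\in\mathcal X$ and all $k$. If the $\Delta_X$ $(X\in\mathcal X)$ are algebraically independent over $\mathbb K$, then*

$$|\mathcal X|\le r(f-r)+2-q.$$

(Proof) Fix $X_0\in\mathcal X$. Since $\Delta_{X_0}\ne0$, the vectors $C_j$ $(j\in J\cup X_0)$ form a basis over $\mathbb K(z)$. For $e\in X_0$ and $e'\in F\setminus X_0$, let $A(e,e')$ be the coefficient of $C_e$ in the expansion of $C_{e'}$. Then

$$\Delta_X=\pm\Delta_{X_0}\det A[X_0\setminus X,\ X\setminus X_0],$$

where the brackets specify rows and columns, and an empty determinant equals 1.

Let $Y$ be an $X_0\times(F\setminus X_0)$ matrix of indeterminates, and let $y_0$ be one more indeterminate. Put

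$$G_X=y_0\det Y[X_0\setminus X,\ X\setminus X_0].$$

A relation among the $G_X$ would specialize to a relation among the $\Delta_X$. Hence the $G_X$ $(X\in\mathcal X)$ are algebraically independent.

Choose $e_1\in X_0\cap T_1$, and choose $e_k\in T_k\setminus X_0$ for $k\ge2$. Put $\theta_1=1$ and $\theta_k=Y(e_1,e_k)$ for $k\ge2$. Define

$$Y'(e,e')=\frac{\theta_k}{\theta_l}\,Y(e,e')\qquad(e\in X_0\cap T_k,\ e'\in T_l\setminus X_0).$$

For $X\in\mathcal X$, the sets $X_0\setminus X$ and $X\setminus X_0$ meet each $T_k$ in equally many elements. So replacing $Y$ by $Y'$ does not change $G_X$. Moreover, the $q-1$ entries $Y'(e_1,e_k)$, $k\ge2$, equal 1.

Thus all the $G_X$ lie in a field generated over $\mathbb K$ by $y_0$ and $r(f-r)-(q-1)$ entries of $Y'$. Its transcendence degree is at most $r(f-r)+2-q$. □

### 5.2 The upper bound

**THEOREM 5.4.** *Suppose that $(N,\sigma)$ is linear, as it is in the standard model. Let $P$ be an expected allocation with $F\ne\emptyset$. Let $\emptyset=U_0\subset\cdots\subset U_p=E$ be any chain of tight sets for $x_P$, and let $q$ be the number of differences $U_k\setminus U_{k-1}$ that meet $F$. Then Algorithm 1 uses at most*

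$$r(f-r)+2-q$$

*supply vectors. In particular, every expected allocation satisfies*

$$\kappa(P)\le r(f-r)+1\le\lfloor m^2/4\rfloor+1.$$

(Proof) The inequality $x_Q(U_k)\le\rho(U_k)$ is valid on $\mathcal Q$ and tight at $P$. It is therefore tight on all of $\mathcal G_1$.

Let $T_1,\dots,T_q$ be the nonempty sets among the $(U_k\setminus U_{k-1})\cap F$. For every phase $t$ we then have

$$|X_t\cap T_k|=\sum_{e\in T_k}\big(x_P(e)-\lfloor x_P(e)\rfloor\big),$$

and this number lies strictly between $0$ and $|T_k|$. Lemmas 5.2 and 5.3 give $L\le r(f-r)+2-q$.

For the last assertion use the chain $\emptyset\subset E$ and the inequality $f\le m$. The case $F=\emptyset$ was settled in Section 4.2. □

Note that the bound holds however the new supply vectors are chosen in Step 1, and that the polymatroid $(E,\rho)$ need not be linear.

## 6 ORDINAL EFFICIENCY AND LOWER BOUNDS

In this section we work in the standard model.

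### 6.1 Ordinally efficient allocations

**THEOREM 6.1.** *If $m\ge4$ and $P$ is ordinally efficient, then $\kappa(P)\le\lfloor m^2/4\rfloor$. In particular, this holds for the PS solution.*

(Proof) We consider three cases.

(I) Suppose $f\le m-1$. Theorem 5.4 gives $\kappa(P)\le\lfloor(m-1)^2/4\rfloor+1\le\lfloor m^2/4\rfloor$.

(II) Suppose $f=m$ and some set other than $\emptyset$ and $E$ is tight for $x_P$. Theorem 5.4 with $q=2$ gives $\kappa(P)\le r(m-r)\le\lfloor m^2/4\rfloor$.

(III) Suppose that only $\emptyset$ and $E$ are tight for $x_P$. Then each agent receives only her best good. Otherwise we could move a small amount in her row from a worse good to her best good. This would preserve feasibility and contradict ordinal efficiency.

Take any lottery $\Lambda$ over vertices of $\mathcal Q$ that realizes $P$. Its supply vectors lie in a hyperplane. By Carathéodory's theorem, some distribution $\mu$ on at most $m$ of them has mean $x_P$. Each coordinate $b(e)$ takes at most two consecutive values, so its distribution is determined by its mean. It is therefore the same under $\mu$ as under $\Lambda$.

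Now draw $b$ from $\mu$. For each $e$, draw column $e$ from its conditional distribution under $\Lambda$, given that its sum is $b(e)$. Every column then has the same distribution as under $\Lambda$, so the expectation is $P$. The resulting matrix has supply vector $b$. It respects the demands, because each agent's row is confined to one column.

Hence $\kappa(P)\le m\le\lfloor m^2/4\rfloor$. □

### 6.2 Lower bounds

**THEOREM 6.2.** *Let $m=k+l$, and let all demands be one.*

(a) *For all $k,l\ge1$ there are a matroid on $m$ goods and an expected allocation $P$ with $r=k$, $f=m$, and $\kappa(P)=kl+1$.*

(b) *For all $k,l\ge2$ there are an integral polymatroid on $m$ types of goods and a preference profile whose PS solution $P$ has $\kappa(P)=kl$.*

*Taking $k=\lfloor m/2\rfloor$ shows that the bounds $\lfloor m^2/4\rfloor+1$ in Theorem 5.4 and $\lfloor m^2/4\rfloor$ in Theorem 6.1 are attained.*

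(Proof) Let $E=E_1\cup E_2$, where $E_1=\{a_1,\dots,a_k\}$ and $E_2=\{c_1,\dots,c_l\}$.

(a) Take the matroid whose bases are the $k$-element sets with at most one element in $E_2$. Let $N=\{1,\dots,k\}$ and $\varepsilon=1/(kl+1)$. Put

$$P(i,a_i)=1-l\varepsilon,\qquad P(i,c_j)=\varepsilon\quad(1\le j\le l),$$

and let all other entries be zero.

Exactly $kl+1$ allocations vanish wherever $P$ does. In one of them every agent $i$ receives $a_i$. In each of the others, a single agent $i$ receives some $c_j$ instead. The entries $P(i,c_j)$ force each of the latter to have probability $\varepsilon$. This leaves probability $\varepsilon$ for the first, and the resulting lottery does realize $P$.

The $kl+1$ supply vectors are distinct. All coordinates of $x_P$ lie in $(0,1)$, so $r=k$ and $f=m$.

(b) Put

$$\rho(X)=\min\{l\,|X\cap E_1|,\ kl-1\}+\min\{|X\cap E_2|,\ 1\}.$$

Take $kl$ agents $(i,j)$, where agent $(i,j)$ ranks $a_i$ first and $c_j$ second. Then $\rho(E)=kl=|N|$.

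At first each $a_i$ is consumed at rate $l$. The first goods to be saturated are those of $E_1$, all at time $1-1/(kl)$. Agent $(i,j)$ then consumes $c_j$ until time $1$. So she receives $a_i$ with probability $1-1/(kl)$ and $c_j$ with probability $1/(kl)$.

In any outcome of a lottery realizing $P$, each agent receives one of her two best goods, and exactly one agent receives a good in $E_2$. If this agent is $(i,j)$, the supply vector is

$$l\chi_{E_1}-\chi_{\{a_i\}}+\chi_{\{c_j\}}.$$

Each of these $kl$ distinct vectors must occur with probability $1/(kl)$. □

When $k=l$ in part (b), the expected supply alone is the average of only $k$ of these vectors, namely those with $i=j$. The quadratic growth comes from the probabilities promised to the agents.

## 7 GENERAL POLYMATROIDS ON AGENTS

If $(N,\sigma)$ is not linear, the determinants of Section 5 may not exist. We can still bound the number of phases by choosing the new supply vector in Step 1 with care.

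**LEMMA 7.1.** *For every nonempty face $\mathcal G$ of $\mathcal Q$, the family $\mathcal X(\mathcal G)$ is the family of common bases of two matroids on $F$. If every $r$-element subset of $F$ is admissible, it is the family of bases of one matroid.*

(Proof) A face is obtained by turning defining inequalities into equations. Hence

$$\mathcal G=\{Q\in\mathcal G^+\mid x_Q\in\mathcal G^-\}$$

for a face $\mathcal G^+$ of $\mathcal Q^+$ and a face $\mathcal G^-$ of $\mathcal B$. Let

$$\mathcal H=\{x_Q\mid Q\in\mathcal G^+,\ \lfloor x_P\rfloor\le x_Q\le\lceil x_P\rceil\}.$$

By Lemma 3.1(b), we have $X\in\mathcal X(\mathcal G)$ if and only if $b_X\in\mathcal H\cap\mathcal G^-$. By Lemma 3.1(a) and (b), both $\mathcal H$ and $\mathcal G^-$ are translates by $\lfloor x_P\rfloor$ of base polytopes of matroids on $F$. This proves the first assertion.

If every $r$-element set is admissible, then $\mathcal G^-$ is the intersection of the hyperplane $x(E)=\rho(E)$ with an integral box. So $\mathcal H\cap\mathcal G^-$ is itself an integral base polytope, which proves the second assertion. □

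**THEOREM 7.2.** *Let $(N,\sigma)$ be any integral polymatroid, let $m\ge2$, and let $P$ be an expected allocation. Then*

$$\kappa(P)\le m^{O(\log m)},$$

*where the implied constant is absolute. If every $r$-element subset of $F$ is admissible, then $\kappa(P)\le r(f-r)+1$.*

(Proof) We may assume $F\ne\emptyset$. Take $\mathcal W$ from Theorem 3.3. By Lemma 7.1, at the start of phase $t$ some $w_t\in\mathcal W$ has a unique minimizer on $\mathcal X(\mathcal G_t)$. Choose this minimizer as $X_t$.

Suppose that $t<t'$ and $w_t=w_{t'}=w$. By (2), $X_{t'}$ belongs to $\mathcal X(\mathcal G_t)$ and differs from $X_t$. Hence $w(X_{t'})>w(X_t)$. Each $w\in\mathcal W$ is thus used in at most $1+r\max_e w(e)$ phases. Summing over $\mathcal W$ gives $L\le f^{O(\log f)}$.

For the second assertion, use a single function $w$ that takes the distinct values $1,\dots,f$. With distinct weights a matroid has a unique minimum-weight base (see Gale [11]), so this $w$ serves in every phase. The weight of an $r$-element set takes only $r(f-r)+1$ values. □

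## 8 CONCLUDING REMARKS

We have studied the number of supply vectors needed to realize a random assignment under submodular constraints on goods, and have obtained the following.

1. In the standard model the worst case is exactly $\lfloor m^2/4\rfloor+1$. The upper bound is achieved by keeping each supply vector for as long as possible, and it extends to linear polymatroids on the agents.
2. For ordinally efficient expected allocations, and for PS solutions, the worst case is exactly $\lfloor m^2/4\rfloor$ when $m\ge4$.
3. With arbitrary integral polymatroids on both sides, $m^{O(\log m)}$ supply vectors suffice.

Two questions remain open. We do not know whether the bound in (3) can be made polynomial. Also, the PS instances in Theorem 6.2(b) use several copies of some goods, and we have not determined the worst case for PS solutions when $(E,\rho)$ is a matroid.

## REFERENCES

[1] H. Aziz, 2020: Simultaneously achieving ex-ante and ex-post fairness. arXiv:2004.02554.

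[2] A. Bogomolnaia and H. Moulin, 2001: A new solution to the random assignment problem. *Journal of Economic Theory* 100, 295–328.

[3] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom, 2013: Designing random allocation mechanisms: Theory and applications. *American Economic Review* 103, 585–623.

[4] T. Demeulemeester, D. Goossens, B. Hermans, and R. Leus, 2021: A pessimist's approach to one-sided matching. arXiv:2101.00579.

[5] F. Dufossé and B. Uçar, 2016: Notes on Birkhoff–von Neumann decomposition of doubly stochastic matrices. *Linear Algebra and its Applications* 497, 108–115.

[6] J. Edmonds, 1967: Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards* 71B, 241–245.

[7] J. Edmonds, 1970: Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 69–87.

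[8] A. Fink and F. Rincón, 2015: Stiefel tropical linear spaces. *Journal of Combinatorial Theory, Series A* 135, 291–331.

[9] S. Fujishige, 2005: *Submodular Functions and Optimization* (Second Edition). Elsevier.

[10] S. Fujishige, Y. Sano, and P. Zhan, 2018: The random assignment problem with submodular constraints on goods. *ACM Transactions on Economics and Computation* 6, 1.

[11] D. Gale, 1968: Optimal assignments in an ordered set: An application of matroid theory. *Journal of Combinatorial Theory* 4, 176–180.

[12] R. Gurjar and T. Thierauf, 2020: Linear matroid intersection is in quasi-NC. *Computational Complexity* 29. Preliminary version in STOC 2017.

[13] S. Kratsch and M. Wahlström, 2020: Representative sets and irrelevant vertices: New tools for kernelization. *Journal of the ACM* 67, 3.

[14] R. Rado, 1942: A theorem on independence relations. *Quarterly Journal of Mathematics* 13, 83–89.

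[15] D. Speyer and B. Sturmfels, 2004: The tropical Grassmannian. *Advances in Geometry* 4, 389–411.
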